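\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}{Example}

\newcommand{\xc}{x_{\mathrm{con}}}
\newcommand{\xo}{x_{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1} \ \textbf{#2}\\*}
\DeclareMathOperator{\re}{Re}

\title{The turnpike with one actuator and one sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the speed of the turnpike for the string $(0,\pi)$, controlled at $\pi\alpha$ and observed at $\pi\beta$, with free final state.

If the string starts at rest and tracks a nonzero constant, its long-horizon entry and exit arcs decay like explicit multiples of $t^{-3/2}\log t$, in measure with respect to $(\alpha,\beta)$. No pair of irrational numbers gives $o(t^{-3/2}\log t)$.

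For the projection onto $N$ modes, we find the asymptotics of the best turnpike exponent $\mu_N$. Littlewood's conjecture is equivalent to the assertion that $\liminf N^2\mu_N=0$ for all irrational $\alpha$ and $\beta$.
\end{abstract}

\maketitle

\section*{Introduction}

The aim of this paper is to find how fast the turnpike is approached when a string is pushed at one point and watched at another. Given a \emph{placement} $(\alpha,\beta)\in(0,1)^2$, put $\xc=\pi\alpha$ and $\xo=\pi\beta$. The time-evolution problem is
\begin{equation}\label{J}
\min_{u\in L^2(0,T)}J^T(u)=\frac12\int_0^T\left[|u(t)|^2+|y(t,\xo)-z|^2\right]dt,
\end{equation}
subject to
\begin{equation}\label{wave}
\begin{dcases}
y_{tt}-y_{xx}=u(t)\,\delta(x-\xc)&\mbox{in }(0,T)\times(0,\pi)\\
y(t,0)=y(t,\pi)=0&\mbox{in }(0,T)\\
y(0,\cdot)=y^0,\quad y_t(0,\cdot)=y^1&\mbox{in }(0,\pi).
\end{dcases}
\end{equation}
Its steady counterpart is
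\begin{equation*}
\min_{(y,u)\in H^1_0(0,\pi)\times\mathbb R}\frac12\left[|u|^2+|y(\xo)-z|^2\right],\qquad -y_{xx}=u\,\delta(x-\xc).
\end{equation*}

Pighin and Sakamoto \cite[Proposition 3]{PS} project \eqref{wave} onto $N$ Fourier modes. They find that the control and the observed state have an exponential turnpike exactly when every observed mode is controlled. This criterion does not distinguish between two irrational placements, and it gives no information as $N\to\infty$. We ask how the exponent depends on $N$ and on the placement, and what replaces it for the string itself.

Exponential turnpike under stabilizability and detectability is established in \cite{PZ,TZZ}, and for a string controlled from the boundary in \cite{GTZ}; see the survey \cite{TZ}. Under weak controllability and observability, Han and Zuazua \cite{HZ} prove upper bounds for the closed-loop decay and a turnpike in time average. The closest work is by Zuyev and Tr\'elat \cite{ZT}, who obtain pointwise polynomial turnpike estimates for infinitely many oscillators and bound the control by a sum over modes. They observe the whole state through the cost and use a bounded control operator, and their main theorem excludes the frequencies of a string \cite[Remark 1]{ZT}. The role of Diophantine approximation in pointwise control and damping is classical \cite{JTZ,AHT}; see \cite{AS} for several actuators. As far as we know, an exact asymptotic law for a subexponential turnpike of a partial differential equation has not been obtained before, nor has the link with Littlewood's conjecture been noticed.

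Two settings are treated:
\begin{itemize}
\item section \ref{sec:1}: the full string;
\item section \ref{sec:2}: the string truncated to $N$ modes.
\end{itemize}
Both are governed by the numbers
\begin{equation}\label{sigma}
\sigma_k\coloneqq\frac{|\sin(k\pi\alpha)\sin(k\pi\beta)|}{\pi|k|}.
\end{equation}

In section \ref{sec:1}, the distance of the control and the observation from the turnpike is measured in $L^2$ over one period of the string. Proposition \ref{prop1} bounds it for finite-energy data, with constants independent of the placement, of $N$ and of $T$. No controllability or observability is assumed. Proposition \ref{prop2} treats a string starting at rest, with $z\ne0$, and identifies the asymptotic size of the entry and exit arcs after $T\to\infty$. Their slow decay is not due to rough data: switching the control on at $t=0$, and the tracking term off at $t=T$, excites infinitely many modes.

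In subsections \ref{subsec:1.2} and \ref{subsec:1.3}, we deduce the orders of decay in the first two columns below. The last column comes from section \ref{sec:2}.
\begin{center}
\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
&worst data of unit energy&start at rest&$\mu_N$\\ \hline
$\alpha=\beta=1/2$&$t^{-1}$&$t^{-3/2}$&$N^{-1}$\\
$\alpha=\beta$ badly approximable&$t^{-2/3}$&$t^{-4/3}$&$N^{-3}$\\
typical $(\alpha,\beta)$&$t^{-1/2+o(1)}$&$t^{-3/2}\log t$&$N^{-2+o(1)}$
\end{tabular}
\end{center}
In the last row, the middle entry holds in measure and the other two hold almost everywhere. Thus collocation at a badly approximable point beats a typical placement for rough data, and loses to it for tracking from rest.

In section \ref{sec:2}, we compute the best exponent $\mu_N$ in the turnpike of \cite{PS}. Among placements observing all $N$ modes, its supremum is asymptotic to $\pi/N^2$. A fixed irrational placement stays within a constant factor of this optimum if and only if it is a counterexample to Littlewood's conjecture (Corollary \ref{corL}). We do not decide the conjecture.

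Some ingredients have well-known precedents. That a weakly coupled mode is damped at a rate proportional to the product of its two gains is familiar from low-authority control \cite{Au}. Hamiltonian eigenvalues are located perturbatively in \cite{ZT}, and exponential weights are used in \cite{BP}. Bounding a variance by a gcd sum is a standard device of metric number theory.

\section{The full string}\label{sec:1}

\subsection{Statement of the main results}\label{subsec:1.1}

Set $\phi_k(x)=\sqrt{2/\pi}\sin kx$, $b_k=\phi_k(\xc)$ and $c_k=\phi_k(\xo)$. For $1\le N\le\infty$, we minimize \eqref{J} with $y=\sum_{k\le N}y_k\phi_k$ and
\begin{equation*}
\ddot y_k+k^2y_k=b_ku,\qquad y_k(0)=y^0_k,\quad\dot y_k(0)=y^1_k.
\end{equation*}
The case $N=\infty$ is \eqref{wave}. Finite $N$ is allowed in view of section \ref{sec:2}. Initial data are measured by
\begin{equation*}
\|(y^0,y^1)\|_s^2\coloneqq\sum_{k\le N}k^{2s}\left(|y^0_k|^2+k^{-2}|y^1_k|^2\right),\qquad s\ge1,
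\end{equation*}
so that $s=1$ is the energy norm. Since $J^T$ is continuous, coercive and strictly convex, there is a unique optimal pair $(u^T,y^T)$. The steady optimum is
\begin{equation*}
\overline u=\frac{Gz}{1+G^2},\qquad\overline y_k=\frac{b_k\overline u}{k^2},\qquad\mbox{where}\quad G\coloneqq\sum_{k\le N}\frac{b_kc_k}{k^2}.
\end{equation*}
For $N=\infty$, $G=\pi\min\{\alpha,\beta\}(1-\max\{\alpha,\beta\})>0$ is a value of the Green function.

\begin{definition}
For $0\le t\le T-2\pi$, the distance from the turnpike is
\begin{equation*}
E^T(t)\coloneqq\left(\int_t^{t+2\pi}\left[|u^T(\tau)-\overline u|^2+|y^T(\tau,\xo)-\overline y(\xo)|^2\right]d\tau\right)^{1/2}.
\end{equation*}
The sizes of the entry arc and of the exit arc are, for $t\ge2\pi$,
\begin{equation*}
e_0(t)\coloneqq\limsup_{T\to\infty}E^T(t),\qquad e_1(t)\coloneqq\limsup_{T\to\infty}E^T(T-t).
\end{equation*}
\end{definition}

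We compare these quantities with two nonincreasing functions,
\begin{equation*}
\Phi_s(t)\coloneqq\sup_{1\le k\le N}\frac{|\sin(k\pi\beta)|}{k^s}\,e^{-\sigma_kt},\qquad
\Psi(t)\coloneqq\bigg(8\pi\sum_{1\le k\le N}\frac{\sigma_k^2}{k^2}\,e^{-2\sigma_kt}\bigg)^{1/2}.
\end{equation*}

\begin{proposition}\label{prop1}
There are absolute constants $K,\kappa,\eps_1>0$ such that the following holds for every placement, every $N\le\infty$, every $s\ge1$ and $0\le t\le T-2\pi$.
\begin{enumerate}
\item For all initial data and targets,
\begin{multline*}
E^T(t)\le K\left(\|(y^0,y^1)\|_s+|z|\right)\\
\times\left[\Phi_s(\kappa t)+\Psi(\kappa t)+\Psi(\kappa(T-t))+e^{-\kappa t}+e^{-\kappa(T-t)}\right].
\end{multline*}
\item If $k\le N$ and $\sigma_k\le\eps_1$, the datum $(k^{-s}\phi_k,0)$ and the target $z=0$ give
\begin{equation*}
E^T(t)\ge K^{-1}k^{-s}|\sin(k\pi\beta)|\,e^{-2\sigma_kt}.
\end{equation*}
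\end{enumerate}
\end{proposition}

Fix a placement and take $N=\infty$. Then $\Phi_s$ and $\Psi$ eventually dominate every decaying exponential, since $\sigma_k\to0$ and infinitely many $\sigma_k$ are nonzero. By (2), the term $\Phi_s$ is therefore sharp for large $t$, up to constants and a dilation of time. As $\Psi\le K\Phi_1$, the worst case among data of unit energy is described by $\Phi_1$. This function tends to zero exactly when $c_k\neq0$ implies $b_k\ne0$, which is the condition of \cite{PS}.

The term $\Psi$ is sharp in a stronger sense.

\begin{proposition}\label{prop2}
Let $N=\infty$, $y^0=y^1=0$ and $z\ne0$. Fix any placement, and set
\begin{equation*}
a_0\coloneqq\frac{G|z|}{\sqrt{1+G^2}},\qquad a_1\coloneqq\frac{|z|}{\sqrt{1+G^2}}.
\end{equation*}
For $j=0,1$, every $\theta\in(0,1)$ and all sufficiently large $t$,
\begin{equation}\label{exact}
(1-\theta)\,\Psi((1+\theta)t)\le\frac{e_j(t)}{a_j}\le(1+\theta)\,\Psi((1-\theta)t).
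\end{equation}
The same is true if $e_j$ is defined with $\liminf$ in place of $\limsup$.
\end{proposition}

These results are proved in subsections \ref{subsec:1.4} and \ref{subsec:1.5}. First we evaluate $\Phi_1$ and $\Psi$, with $N=\infty$ and $t\to\infty$. We write $\dd x$ for the distance from $x$ to $\mathbb Z$, so that
\begin{equation}\label{sin}
\tfrac4\pi\dd{k\alpha}\dd{k\beta}\le k\sigma_k\le\pi\dd{k\alpha}\dd{k\beta}.
\end{equation}
In the next two subsections, the positive constants $c$ and $K$ may depend on the placement.

\subsection{Rational and collocated placements}\label{subsec:1.2}

Recall that $\alpha$ is badly approximable if $\inf_{k\ge1}k\dd{k\alpha}>0$.

\begin{proposition}\label{prop3}
\begin{enumerate}
\item If $\alpha$ and $\beta$ are rational with common denominator $q$, then
\begin{equation*}
t^3\Psi(t)^2\longrightarrow\frac{2\pi^2}{q}\sum_{1\le j\le q,\ \sigma_j\ne0}\frac1{|\sin(j\pi\alpha)\sin(j\pi\beta)|}.
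\end{equation*}
For $\alpha=\beta=1/2$, we have $\Psi(t)\sim\pi t^{-3/2}$ and $\Phi_1(t)\asymp t^{-1}$.
\item If $\alpha=\beta$ is badly approximable, then $\Psi(t)\asymp t^{-4/3}$ and $\Phi_1(t)\asymp t^{-2/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop3}]
\step{1}{Rational placements}
The number $v=k\sigma_k$ depends only on $k$ modulo $q$. The contribution to $t^3\Psi^2$ of a class with $v\ne0$ is a Riemann sum, with limit
\begin{equation*}
\frac{8\pi v^2}{q}\int_0^\infty x^{-4}e^{-2v/x}dx=\frac{2\pi}{qv}.
\end{equation*}
At the midpoint, $\Phi_1(t)=\sup_{k\ \mathrm{odd}}k^{-1}e^{-t/(\pi k)}\asymp t^{-1}$.

\step{2}{Badly approximable placements}
Here $\sigma_k\asymp\dd{k\alpha}^2/k$. The points $k\alpha$, $0\le k<2L$, are $c/L$-separated modulo $1$. Hence the $j$-th smallest value of $\dd{k\alpha}$ with $L\le k<2L$ is at least $cj/L$, and
\begin{equation*}
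\sum_{L\le k<2L}\frac{\sigma_k^2}{k^2}e^{-2\sigma_kt}\le\frac{K}{t^2L^2}\sum_{j\ge1}e^{-cj^2t/L^3}\le\frac K{t^2L^2}\min\left\{\frac{L^3}t,\Big(\frac{L^3}t\Big)^{1/2}\right\}.
\end{equation*}
Summing over dyadic $L$ gives $\Psi^2\le Kt^{-8/3}$. Also,
\begin{equation*}
k^{-1}\dd{k\alpha}e^{-\sigma_kt}\le k^{-1}\dd{k\alpha}(\sigma_kt)^{-2/3}\le K(k\dd{k\alpha})^{-1/3}t^{-2/3}\le Kt^{-2/3}.
\end{equation*}
For both lower bounds, keep only a continued fraction denominator $k\asymp t^{1/3}$ of $\alpha$. It satisfies $\dd{k\alpha}\asymp1/k$ and $\sigma_k\asymp1/t$.
\end{proof}

\subsection{Irrational placements}\label{subsec:1.3}

When $\alpha$ and $\beta$ are irrational, every mode is controlled and observed.

\begin{proposition}\label{prop4}
\begin{enumerate}
\item For all irrational $\alpha$ and $\beta$, $\limsup t^{3/2}\Psi(t)/\log t>0$.
\item The ratio $t^{3/2}\Psi(t)/\log t$ tends to $1$ in Lebesgue measure on $(0,1)^2$.
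\item For almost every placement, $\Psi(t)=O(t^{-3/2}\log^2t)$ and
\begin{equation*}
\liminf_{t\to\infty}\frac{t^{3/2}\Psi(t)}{\log t}=1,\qquad\limsup_{t\to\infty}\frac{t^{3/2}\Psi(t)}{\log t}=+\infty.
\end{equation*}
\item For almost every placement, $\Phi_1(t)=t^{-1/2+o(1)}$.
\end{enumerate}
\end{proposition}

We use two published results. By L\^e and Vaaler \cite{LV}, for irrational $\alpha,\beta$ and large $L$,
\begin{equation}\label{LV}
\sum_{k\le L}\frac1{\dd{k\alpha}\dd{k\beta}}\ge cL\log^2L.
\end{equation}
By Gallagher \cite{Ga}, for almost every $(\alpha,\beta)$,
\begin{equation}\label{Ga}
\liminf_{k\to\infty}\,k(\log k)^2\dd{k\alpha}\dd{k\beta}=0.
\end{equation}
We regard $(\alpha,\beta)$ as a uniform random point and write
\begin{equation*}
t^3\Psi(t)^2=\sum_{k\ge1}Y_k,\qquad Y_k\coloneqq\frac{8\pi t}{k^2}\,\psi(\sigma_kt),\qquad\psi(v)\coloneqq v^2e^{-2v}.
\end{equation*}
The next Lemma is proved in Appendix \ref{appA}.

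\begin{lemma}\label{lemma_moments}
Let $t\ge2$ and $0<\eps<1/4$. For $v>0$ and $k\geq 1$,
\begin{equation}\label{law}
\mathbb P(\pi k\sigma_k\le v)=\tfrac4{\pi^2}v\log^+(1/v)+O(v).
\end{equation}
For $k\le t$, $\mathbb EY_k=\frac8k\log\frac tk+O(\frac1k)$. Moreover,
\begin{equation*}
\operatorname{Var}\bigg(\sum_{t^{1/2+2\eps}\le k\le t}Y_k\bigg)=O_\eps\left(t^{-2\eps}\log^3t\right).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop4}]
\step{1}{The upper limits}
Let $\alpha,\beta$ be irrational, and suppose $\Psi(t)^2\le\theta t^{-3}\log^2t$ for large $t$, for some $\theta>0$. Keeping the $k$-th term at $t=1/\sigma_k$ gives $k^{-2}\le\theta\sigma_k\log^2\sigma_k$ for large $k$. Hence $\sigma_k\ge k^{-3}$, and then $k^2\sigma_k\log^2k\ge1/(9\theta)$, for large $k$. By \eqref{sin} and \eqref{Ga}, this happens only on a null set, which gives the upper limit in (3).

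Furthermore, $\sigma_k\ge k^{-3}$, \eqref{sin}, \eqref{LV} and partial summation yield
\begin{equation*}
9\theta\log^3L+O(1)\ge\int_0^{L^3}t^2\Psi(t)^2dt\ge c\sum_{k\le L}\frac1{k^2\sigma_k}-O(1)\ge c\log^3L-O(1),
\end{equation*}
with $c$ independent of $\theta$. So $\theta$ cannot be arbitrarily small, and (1) follows.

\step{2}{Convergence in measure}
Fix a small $\eps>0$ and split $\sum Y_k$ into four ranges, using Lemma \ref{lemma_moments}.
\begin{itemize}
\item By \eqref{law}, outside an event of probability $O(t^{-3\eps}\log t)$, all $k<t^{1/2-2\eps}$ satisfy $\sigma_kt\ge t^\eps$. These terms then add up to $o(1)$.
\item The range $t^{1/2-2\eps}\le k<t^{1/2+2\eps}$ has mean $O(\eps\log^2t)$ for large $t$.
\item The range $t^{1/2+2\eps}\le k\le t$ has mean $(1-4\eps)^2\log^2t+O(\log t)$ and variance $o(1)$.
\item For $k>t$, $Y_k=O(t^3k^{-4})$, with sum $O(1)$.
\end{itemize}
The inequalities of Markov and Chebyshev give (2), on letting $t\to\infty$ and then $\eps\to0$.

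\step{3}{Almost sure bounds for $\Psi$}
Apply the Borel--Cantelli Lemma to the third range along $t=(1+\eps)^n$. Since $\Psi$ decreases, almost surely
\begin{equation*}
\liminf_{t\to\infty}\frac{t^3\Psi(t)^2}{\log^2t}\ge\frac{(1-4\eps)^2}{(1+\eps)^3}.
\end{equation*}
Thus the lower limit is at least $1$. It is at most $1$, because (2) gives almost sure convergence along a subsequence. Finally, $\mathbb E[t^3\Psi^2]=O(\log^2t)$, so the probabilities of $t^3\Psi^2>\log^4t$ are summable along $t=2^n$. This completes (3).

\step{4}{The function $\Phi_1$}
By \eqref{law} and the Borel--Cantelli Lemma, almost surely
\begin{equation}\label{ae}
\sigma_k\ge k^{-2-o(1)}.
\end{equation}
This gives the upper bound in (4). Let $q_n$ be the continued fraction denominators of $\alpha$. As $\dd{q_n\alpha}<1/q_{n+1}$, \eqref{ae} implies $q_{n+1}=q_n^{1+o(1)}$. Also, $n=O(\log q_n)$, and almost surely $\dd{q_n\beta}\ge n^{-2}$ for large $n$. The first $q_n\ge\sqrt t$ has $\sigma_{q_n}\le1/t$, and its term in $\Phi_1(t)$ is at least $t^{-1/2-o(1)}$.
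\end{proof}

\begin{corollary}\label{cor1}
Let $N=\infty$, $y^0=y^1=0$ and $z\ne0$. All assertions on $\Psi$ in Propositions \ref{prop3} and \ref{prop4} hold for $e_0/a_0$ and $e_1/a_1$. In particular, in measure with respect to the placement,
\begin{equation*}
e_0(t)\sim\frac{G|z|}{\sqrt{1+G^2}}\,\frac{\log t}{t^{3/2}},\qquad e_1(t)\sim\frac{|z|}{\sqrt{1+G^2}}\,\frac{\log t}{t^{3/2}}.
\end{equation*}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor1}]
Use \eqref{exact} and let $\theta\to0$. For convergence in measure, note that $e_j(t)$ is measurable, since $E^T(t)$ depends continuously on the placement. By dominated convergence, the set on which \eqref{exact} fails has measure tending to zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}\label{subsec:1.4}

The optimality system will be reduced to a rank-one perturbation of a diagonal system. In this subsection $K$ denotes absolute constants, $\|\cdot\|$ is the $\ell^2$ norm and $^*$ is complex conjugation. Indices run over $\mathcal I=\{k\in\mathbb Z:1\le|k|\le N\}$. Put
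\begin{equation*}
\gamma_k\coloneqq\frac{\sin(k\pi\alpha)\sin(k\pi\beta)}{\pi k},
\end{equation*}
so that $\gamma_{-k}=-\gamma_k$, $|\gamma_k|=\sigma_k\le1/(\pi|k|)$ and $G=\sum_k\gamma_k/k$. The system is
\begin{equation}\label{X}
\dot X_k=ikX_k-\gamma_k\zeta,\qquad\zeta\coloneqq\sum_kX_k,
\end{equation}
and its solutions are understood to be continuous with values in $\ell^1$. For $\mathcal J\subseteq\mathcal I$, we denote restrictions by $X_{\mathcal J}$ and $\gamma_{\mathcal J}$, and set $\zeta_{\mathcal J}=\sum_{k\in\mathcal J}X_k$.

The weakly coupled modes can be diagonalized exactly, as we prove in Appendix \ref{appB}.

\begin{lemma}\label{lemma_slow}
There is an absolute constant $\eps_0\in(0,1/4)$ such that, for the indices with $\sigma_k\le\eps_0$, there are numbers $\lambda_k=ik+\delta_k$, with $\delta_{-k}=-\delta_k$, having the following properties.
\begin{enumerate}
\item For some real $\ell_k$ with $|\ell_k|\le K\min\{\|\gamma\|,\log(2|k|)/|k|\}$,
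\begin{equation}\label{delta}
\left|\delta_k+\frac{\gamma_k}{1+i\ell_k}\right|\le K\sigma_k^2.
\end{equation}
Moreover, $|\delta_k|\le2\sigma_k$, $\gamma_k\re\delta_k\le0$ and $\nu_k\coloneqq|\re\delta_k|\ge\sigma_k/K$.
\item The operator $(HX)_k\coloneqq\sum_{j\ne k}X_j/(\lambda_k-ij)$ satisfies $\|HX\|\le K\|X\|$.
\item Along solutions to \eqref{X}, $W_k\coloneqq X_k+\delta_k(HX)_k$ satisfies $\dot W_k=\lambda_kW_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemma_period}
Let $X$ solve \eqref{X} on a closed interval $I$ of length $2\pi$. For $t\in I$ and $\mathcal J\subseteq\mathcal I$,
\begin{equation}\label{period}
\left|\|\zeta_{\mathcal J}\|_{L^2(I)}-\sqrt{2\pi}\,\|X_{\mathcal J}(t)\|\right|\le2\pi\|\gamma_{\mathcal J}\|\,\|\zeta\|_{L^2(I)}.
\end{equation}
In particular, $\|X(t)\|\le K\|\zeta\|_{L^2(I)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma_period}]
By variation of constants, for $\tau\in I$,
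\begin{equation*}
\zeta_{\mathcal J}(\tau)=\sum_{k\in\mathcal J}X_k(t)e^{ik(\tau-t)}-\int_t^\tau\Big(\sum_{k\in\mathcal J}\gamma_ke^{ik(\tau-v)}\Big)\zeta(v)\,dv.
\end{equation*}
The first term has norm $\sqrt{2\pi}\|X_{\mathcal J}(t)\|$ in $L^2(I)$. The second is pointwise at most $\sqrt{2\pi}\|\gamma_{\mathcal J}\|\|\zeta\|_{L^2(I)}$.
\end{proof}

Given $0<\eps\le\eps_0$, define the set of slow modes $S=\{k\in\mathcal I:\sigma_k\le\eps\}$. The other modes have $|k|\le1/\eps$. We control them through an indefinite energy. Set
\begin{equation*}
W=(W_k)_{k\in S},\qquad Q=\sum_{k\notin S}\frac{|X_k|^2}{\gamma_k},\qquad\eta=\eps^{3/2}.
\end{equation*}

\begin{lemma}\label{lemma_energy}
Let $\eps$ be below a suitable absolute constant, and let $X$ solve \eqref{X} on $[0,T]$. If $I\subseteq[0,T]$ is a closed interval of length $2\pi$ and $t\in I$, then
\begin{multline*}
\|X(t)\|^2+\|\zeta\|^2_{L^2(I)}\\
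\le K\left[\int_0^Te^{-\eta|\tau-t|}\|W(\tau)\|^2d\tau+e^{-\eta t}|Q(0)|+e^{-\eta(T-t)}|Q(T)|\right],
\end{multline*}
with $K$ independent of $\eps$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma_energy}]
We have $\|\gamma_S\|^2\le K\eps$ and $\|W-X_S\|\le K\eps\|X\|$. By Lemma \ref{lemma_period}, on every interval of length $2\pi$,
\begin{equation}\label{local}
\int\|X\|^2\le K\int|\zeta|^2,\qquad\int|\zeta_S|^2\le K\int\|W\|^2+K\eps\int|\zeta|^2.
\end{equation}
Cover $[0,T]$ by such intervals, with multiplicity at most two almost everywhere. The weight $\chi(\tau)=e^{-\eta|\tau-t|}$ varies by a factor at most $e^{2\pi}$ on each of them. Hence \eqref{local} also holds on $[0,T]$ for the measure $\chi\,d\tau$.

By \eqref{X},
\begin{equation*}
\dot Q=-2\re\left(\zeta(\zeta-\zeta_S)^*\right)\le-|\zeta|^2+|\zeta_S|^2,\qquad|Q|\le\|X\|^2/\eps.
\end{equation*}
Multiplying by $\chi$ and integrating by parts, we obtain
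\begin{equation*}
\int_0^T\chi|\zeta|^2\le K\int_0^T\chi\|W\|^2+K\Big(\eps+\frac\eta\eps\Big)\int_0^T\chi|\zeta|^2+\chi(0)|Q(0)|+\chi(T)|Q(T)|.
\end{equation*}
For small $\eps$, the second term on the right is absorbed. Since $\chi\ge e^{-2\pi}$ on $I$, Lemma \ref{lemma_period} finishes the argument.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
\step{1}{The optimality system in complex form}
Write $u=u^T$ and $w=y^T(\cdot,\xo)-z$. For $k\ge1$, set $f_k=\frac{c_k}2(y_k^0-iy_k^1/k)$ and $f_{-k}=f_k^*$. Then
\begin{equation*}
w(t)=-z+\sum_kf_ke^{ikt}+\int_0^tg(t-\tau)u(\tau)\,d\tau,\qquad g(t)\coloneqq-i\sum_k\gamma_ke^{ikt}.
\end{equation*}
The kernel $g$ is real and odd, so the first variation of $J^T$ gives $u(t)=\int_t^Tg(t-\tau)w(\tau)\,d\tau$. Define $Z_k=F_k+iU_k$, where
\begin{equation*}
F_k(t)=f_ke^{ikt}-i\gamma_k\int_0^te^{ik(t-\tau)}u\,d\tau,\qquad U_k(t)=-i\gamma_k\int_t^Te^{ik(t-\tau)}w\,d\tau.
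\end{equation*}
By Bessel's inequality, $(kZ_k)_k\in C([0,T];\ell^2)$, and so $Z\in C([0,T];\ell^1)$. We have
\begin{equation}\label{Z}
\dot Z_k=ikZ_k-\gamma_k\omega,\qquad\omega\coloneqq w+iu=-z+\sum_kZ_k.
\end{equation}
Put $\overline w=\overline y(\xo)-z$ and $\overline\omega=\overline w+i\overline u=-z/(1+iG)$. Then $\overline Z_k=\gamma_k\overline\omega/(ik)$ is an equilibrium of \eqref{Z}. Therefore $X=Z-\overline Z$ solves \eqref{X}, with
\begin{equation*}
\zeta=\omega-\overline\omega,\qquad E^T(t)=\|\zeta\|_{L^2(t,t+2\pi)}.
\end{equation*}
Since $F_{-k}=F_k^*$, $U_{-k}=U_k^*$ and $U_k(T)=0$, the boundary conditions are
\begin{equation}\label{bc}
\begin{aligned}
X_k(0)+X_{-k}(0)^*&=p_k\coloneqq2f_k-2\overline u\,\gamma_k/k,\\
X_k(T)-X_{-k}(T)^*&=r_k\coloneqq2i\overline w\,\gamma_k/k.
\end{aligned}
\end{equation}

\step{2}{Solution for the slow modes}
For $k\in S$, \eqref{bc} becomes
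\begin{equation}\label{PR}
\begin{aligned}
W_k(0)+W_{-k}(0)^*&=P_k\coloneqq p_k+\delta_k(HX(0))_k+\big(\delta_{-k}(HX(0))_{-k}\big)^*,\\
W_k(T)-W_{-k}(T)^*&=R_k\coloneqq r_k+\delta_k(HX(T))_k-\big(\delta_{-k}(HX(T))_{-k}\big)^*.
\end{aligned}
\end{equation}
Note that $|P_{-k}|=|P_k|$ and $|R_{-k}|=|R_k|$. In each pair $\pm k$, choose the sign so that $\gamma_k\ge0$. Then $\re\lambda_k=-\nu_k$. With $\Theta=e^{\lambda_kT}$, Lemma \ref{lemma_slow} and \eqref{PR} give
\begin{equation}\label{Wexact}
W_k(t)=\frac{P_k+\Theta^*R_k}{1+|\Theta|^2}\,e^{\lambda_kt},\qquad
W_{-k}(t)^*=\frac{\Theta P_k-R_k}{1+|\Theta|^2}\,e^{\lambda_k^*(T-t)}.
\end{equation}
Consequently,
\begin{equation}\label{Wbound}
|W_{\pm k}(t)|\le|P_k|e^{-\nu_kt}+|R_k|e^{-\nu_k(T-t)}.
\end{equation}

\step{3}{A bound independent of the horizon}
Let $m=\max_{[0,T]}\|X\|$ and $d=\|p\|+\|r\|$. By \eqref{PR} and \eqref{Wbound}, $\|W(t)\|\le d+K\eps m$. Since $\gamma$ is odd,
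\begin{equation*}
Q=\sum_{k\notin S,\ k>0}\frac{|X_k|^2-|X_{-k}|^2}{\gamma_k},
\end{equation*}
and \eqref{bc} gives $|Q(0)|+|Q(T)|\le Kdm/\eps$. Lemma \ref{lemma_energy} now yields
\begin{equation*}
m^2\le K\eta^{-1}(d^2+\eps^2m^2)+Kdm/\eps.
\end{equation*}
As $\eps^2/\eta=\eps^{1/2}$, the term in $m^2$ can be absorbed. We fix $\eps$ accordingly, as an absolute constant, and obtain
\begin{equation}\label{apriori}
\max_{[0,T]}\|X\|\le K(\|p\|+\|r\|).
\end{equation}

\step{4}{Size of the boundary terms}
Set $M=\|(y^0,y^1)\|_1+|z|$ and $(\Lambda X)_k=kX_k$. Then $\|\Lambda p\|+\|\Lambda r\|\le KM$. Because $|k\delta_k|\le1$, \eqref{PR} and \eqref{apriori} give $\|\Lambda P\|+\|\Lambda R\|\le KM$. Next use \eqref{Wbound} and $X_k=W_k-\delta_k(HX)_k$ on $S$, and $|k|\le1/\eps$ outside $S$. This gives $\|\Lambda X(t)\|\le KM$, and so $|\zeta(t)|\le KM$. The identity
\begin{equation}\label{Hid}
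\lambda_k(HX)_k=\zeta-X_k+i(H\Lambda X)_k
\end{equation}
then shows that $|(HX(t))_k|\le KM/|k|$. Returning to \eqref{PR} and \eqref{Wbound}, we find for $k\in S$
\begin{equation}\label{PRbound}
|P_k-2f_k|+|R_k|\le KM\frac{\sigma_k}{|k|},\qquad|X_k(t)|\le2|f_k|+KM\frac{\sigma_k}{|k|}.
\end{equation}
The second bound also holds outside $S$, where $\sigma_k/|k|\ge\eps^2$.

\step{5}{Proof of the upper bound}
Put $\nu_k'=\min\{\nu_k,\eta/4\}$. Inserting \eqref{Wbound} in Lemma \ref{lemma_energy}, we get, for $t$ and $I$ as in that Lemma,
\begin{multline}\label{master}
\|X(t)\|^2+\|\zeta\|_{L^2(I)}^2\le K\sum_{k\in S}\left[|P_k|^2e^{-2\nu_k't}+|R_k|^2e^{-2\nu_k'(T-t)}\right]\\
+KM^2\left[e^{-\eta t}+e^{-\eta(T-t)}\right].
\end{multline}
There is an absolute $\kappa\in(0,\eta/2]$ with $\nu'_k\ge\kappa\sigma_k$. Moreover,
\begin{equation*}
\sum_k|f_k|^2e^{-2\kappa\sigma_kt}\le\Phi_s(\kappa t)^2\|(y^0,y^1)\|_s^2.
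\end{equation*}
Together with \eqref{PRbound}, this proves (1).

\step{6}{Proof of the lower bound}
Take the datum $(\phi_k,0)$ and $z=0$, with $k\in S$. Then $p_{\pm k}=c_k$, and all other $p_j$ and all $r_j$ vanish. By \eqref{PR} and \eqref{apriori}, $|P_{\pm k}-c_k|+|R_{\pm k}|\le K\sigma_k|c_k|$. Choose $\eps_1\le\eps$ with $K\eps_1\le1/2$. If $\sigma_k\le\eps_1$, the first fraction in \eqref{Wexact} has modulus at least $|c_k|/4$. Since $\|W(t)\|\le K\|X(t)\|\le KE^T(t)$,
\begin{equation}\label{lower}
E^T(t)\ge K^{-1}|c_k|e^{-\nu_kt}.
\end{equation}
Linearity and $\nu_k\le2\sigma_k$ give (2).
\end{proof}

\subsection{Proof of Proposition \ref{prop2}}\label{subsec:1.5}

We keep the notation above, with $N=\infty$ and $f=0$. By linearity, we take $z=1$.

\begin{proof}[Proof of Proposition \ref{prop2}]
\step{1}{Amplitudes of the high modes}
By \eqref{PRbound},
\begin{equation}\label{decay}
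|X_k(t)|+|Z_k(t)|\le K\sigma_k/|k|\le K/k^2.
\end{equation}
Hence $(H\Lambda X)_k=O(\log(2|k|)/|k|)$. By \eqref{delta} and \eqref{Hid},
\begin{equation*}
\delta_k(HX)_k=\frac{i\gamma_k}k\,(\zeta+o(1))\qquad\mbox{as }|k|\to\infty,
\end{equation*}
uniformly in $t$ and $T$. Since $\gamma_k/k$ is even, \eqref{PR} becomes
\begin{equation}\label{amplitudes}
P_k=-\frac{2\gamma_k}k\,(u(0)+o(1)),\qquad R_k=\frac{2i\gamma_k}k\,(w(T)+o(1)).
\end{equation}

\step{2}{A conserved quantity determines $|u(0)|$ and $|w(T)|$}
Let $\omega_n=-1+\sum_{|k|\le n}Z_k$ and
\begin{equation*}
\mathcal C_n=\omega_n^2-2i\sum_{1\le k\le n,\ \gamma_k\ne0}\frac k{\gamma_k}Z_kZ_{-k}.
\end{equation*}
By \eqref{decay}, $Z_k=0$ when $\gamma_k=0$, and the terms of the sum are $O(k^{-2})$. Thus $\mathcal C_n$ converges uniformly to some $\mathcal C$. From \eqref{Z},
\begin{equation*}
\dot\omega_n=i\sum_{|k|\le n}kZ_k,\qquad\frac d{dt}(Z_kZ_{-k})=\gamma_k\omega(Z_k-Z_{-k}).
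\end{equation*}
It follows that $\dot{\mathcal C}_n=2(\omega_n-\omega)\dot\omega_n=O(n^{-1}\log n)$, so $\mathcal C$ is constant on $[0,T]$.

At $t=0$ we have $Z_{-k}=-Z_k^*$ and $w=-1$. At $t=T$ we have $Z_{-k}=Z_k^*$ and $u=0$. Therefore
\begin{equation*}
1-u(0)^2=\re\mathcal C=w(T)^2.
\end{equation*}
As $T\to\infty$, $X(T/2)\to0$ by \eqref{PRbound} and \eqref{master}. Evaluating $\mathcal C$ at $T/2$, dominated convergence gives $\mathcal C\to\overline\omega^2(1+iG)=1/(1+iG)$. Hence
\begin{equation}\label{jumps}
|u(0)|\to a_0,\qquad|w(T)|\to a_1\qquad\mbox{as }T\to\infty.
\end{equation}

\step{3}{Size of the slow variables}
Set
\begin{equation*}
\rho(t)^2=8\pi\sum_{k\in S,\ k>0}\frac{\sigma_k^2}{k^2}e^{-2\nu_kt}.
\end{equation*}
Infinitely many terms are nonzero and $\nu_k\to0$. So every decaying exponential, and in particular each single term, is $o(\rho(t)^2)$. It follows that $\rho(t+\tau)/\rho(t)\to1$, locally uniformly in $\tau$. Also, $\nu_k=(1+o(1))\sigma_k$ by \eqref{delta}, whence
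\begin{equation*}
(1-o(1))\Psi((1+\theta)t)\le\rho(t)\le(1+o(1))\Psi((1-\theta)t).
\end{equation*}
It therefore suffices to prove $e_j\sim a_j\rho$. We begin with $j=0$.

Let $t_n\to\infty$ and $\rho_n=\rho(t_n)$. Whether $e_0$ is an upper or a lower limit, we can choose $T_n\ge3t_n$ with
\begin{equation*}
E^{T_n}(t_n)=e_0(t_n)+o(\rho_n),\qquad\Psi(\kappa T_n/2)=o(\rho_n).
\end{equation*}
From now on the horizon is $T=T_n$. For $t\le T/2$ and $\gamma_k\ge0$, \eqref{Wexact} and \eqref{PRbound} give
\begin{equation*}
|W_k(t)-P_ke^{\lambda_kt}|+|W_{-k}(t)|\le K\frac{\sigma_k}{|k|}e^{-\nu_kT/2}.
\end{equation*}
These errors have $\ell^2$ norm $o(\rho_n)$. By \eqref{amplitudes} and \eqref{jumps},
\begin{equation}\label{Wsize}
\sqrt{2\pi}\,\|W(t_n)\|=(a_0+o(1))\rho_n,\qquad W_k(t_n+\tau)=o(\rho_n)\quad\mbox{for fixed }k,\tau.
\end{equation}

\step{4}{Each fixed mode is negligible}
Put $X^n(\tau)=X(t_n+\tau)/\rho_n$ and $\zeta^n=\sum_kX^n_k$. We have $\nu_k'=\nu_k$ for all but finitely many $k$. So \eqref{master} gives, for $\tau$ in any fixed compact set and $n$ large,
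\begin{equation}\label{Xn}
\|X^n(\tau)\|+\|\zeta^n\|_{L^2(\tau,\tau+2\pi)}\le K,
\end{equation}
with $K$ independent of the compact set. By \eqref{X} and the Arzel\`a--Ascoli Theorem, every subsequence has a further one along which $X^n_k\to X^\infty_k$ locally uniformly for each $k$, and $\zeta^n\rightharpoonup\zeta^\infty$ in $L^2_{\mathrm{loc}}(\mathbb R)$. Then $X^n(\tau)\rightharpoonup X^\infty(\tau)$ in $\ell^2$, and $\|X^\infty\|\le K$ on $\mathbb R$.

By \eqref{Wsize}, $X_k^\infty+\delta_k(HX^\infty)_k=0$ for $k\in S$. Hence $\|\Lambda X^\infty\|$ is bounded, and $X^\infty\in C(\mathbb R;\ell^1)$. For $\varphi\in C^1_c(\mathbb R)$, \eqref{X} gives
\begin{equation*}
\int\varphi X_k^n=\frac1{ik}\int\left(\gamma_k\varphi\zeta^n-\dot\varphi X^n_k\right).
\end{equation*}
Thus $\sum_{|k|>L}|\int\varphi X^n_k|=O(L^{-1/2})$ uniformly for large $n$, and so $\zeta^\infty=\sum_kX^\infty_k$.

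We have shown that $X^\infty$ is a bounded solution to \eqref{X} on $\mathbb R$ whose slow variables vanish. Lemma \ref{lemma_energy}, applied on $[-L,L]$ with $L\to\infty$, forces $X^\infty=0$. Therefore $X^n_k\to0$ locally uniformly for each $k$, along the whole sequence.

\step{5}{Conclusion}
Let $\mathcal J=\{|k|>L\}$ with $L>1/\eps$, and let $I=[t_n,t_n+2\pi]$. By Step 4, $\|\zeta-\zeta_{\mathcal J}\|_{L^2(I)}=o(\rho_n)$. By \eqref{Xn}, $\|X_{\mathcal J}(t_n)-W_{\mathcal J}(t_n)\|\le K\rho_n/L$. Then \eqref{period} and \eqref{Wsize} give
\begin{equation*}
\limsup_{n\to\infty}\left|\frac{E^{T_n}(t_n)}{\rho_n}-a_0\right|\le KL^{-1/2}.
\end{equation*}
Letting $L\to\infty$, we obtain $e_0\sim a_0\rho$.

For $e_1$, center the time window at $T_n-t_n$. For $t\ge T/2$, the leading term in \eqref{Wexact} is $W_{-k}(t)^*=-R_ke^{\lambda_k^*(T-t)}$, with the same error as before. So \eqref{Wsize} holds at $T_n-t_n$ with $a_1$ in place of $a_0$, and the rest of the argument is unchanged.
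\end{proof}

\section{The truncated string}\label{sec:2}

\subsection{The turnpike exponent}\label{subsec:2.1}

Let $N$ be finite. The detectable space is spanned by the positions and velocities of the modes with $c_k\ne0$. The following number is thus the best exponent in the $C$-turnpike of \cite[Definition 1.3]{PS}.

\begin{definition}
The turnpike exponent $\mu_N=\mu_N(\alpha,\beta)$ is the supremum of the numbers $\mu\ge0$ with the following property. For each initial datum and target there is $K$ such that, for all $T\ge2\pi$ and $t\in[0,T]$,
\begin{equation}\label{Cturnpike}
|u^T(t)-\overline u|+\sum_{k\le N,\ c_k\ne0}\left(|y^T_k(t)-\overline y_k|+|\dot y^T_k(t)|\right)\le K\left[e^{-\mu t}+e^{-\mu(T-t)}\right].
\end{equation}
\end{definition}

\begin{proposition}\label{prop5}
Set $m_N\coloneqq\min\{\sigma_k:1\le k\le N,\ c_k\ne0\}$. There are absolute constants $K$ and $N_0$ such that, for every placement and every $N\ge N_0$,
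\begin{equation}\label{muN}
m_N/K\le\mu_N\le(1+K/N)\,m_N.
\end{equation}
If the placement is fixed and $m_N>0$ for all $N$, then $\mu_N\sim m_N$ as $N\to\infty$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop5}]
\step{1}{The exponent is the rate of the slowest observed mode}
Two consecutive $c_k$ cannot both vanish, so
\begin{equation}\label{mN}
m_N\le\frac1{\pi(N-1)}.
\end{equation}
For $N\ge N_0$, we may therefore choose $l\ge1$ minimizing $\nu_k$ over the positive $k\in S$ with $c_k\ne0$. We have $\nu_l\le2m_N$ and $\sigma_l\le K\nu_l$. Enlarging $N_0$, we get $\nu_l\le\eta/4$ and $\sigma_l\le\eps_1$.

If $c_k=0$, then $P_{\pm k}=R_{\pm k}=0$. So \eqref{master} bounds $\|X(t)\|$ by $KM[e^{-\nu_lt}+e^{-\nu_l(T-t)}]$. Since $|u^T-\overline u|\le|\zeta|\le\sqrt{2N}\|X\|$ and
\begin{equation*}
X_k+X_{-k}^*=c_k\left(y^T_k-\overline y_k-i\dot y_k^T/k\right),
\end{equation*}
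\eqref{Cturnpike} holds with $\mu=\nu_l$. Conversely, \eqref{Cturnpike} implies $e_0(t)=O(e^{-\mu t})$. Comparing with \eqref{lower} for the datum $(\phi_l,0)$ gives $\mu\le\nu_l$. Hence $\mu_N=\nu_l$.

\step{2}{Conclusion}
By \eqref{delta},
\begin{equation}\label{nu}
\nu_k=\frac{\sigma_k}{1+\ell_k^2}+O(\sigma_k^2).
\end{equation}
With \eqref{mN} and $\nu_k\ge\sigma_k/K$, this proves \eqref{muN}. Under the last assumption, $0<\sigma_l\le Km_N\to0$, so $l\to\infty$. Then $\ell_l\to0$, and $\mu_N\ge(1-o(1))\sigma_l\ge(1-o(1))m_N$.
\end{proof}

\subsection{Optimal placement and Littlewood's conjecture}\label{subsec:2.2}

Let $\mu_N^{\mathrm{opt}}$ be the supremum of $\mu_N$ over the placements which observe all $N$ modes. For these placements, \eqref{Cturnpike} is a turnpike for the whole state.

\begin{proposition}\label{prop6}
As $N\to\infty$, $\mu_N^{\mathrm{opt}}\sim\pi/N^2$.
\end{proposition}

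\begin{proof}[Proof of Proposition \ref{prop6}]
\step{1}{Upper bound}
By Dirichlet's Theorem, there is $q\le N$ with $\dd{q\alpha}\le1/N$, and then $j\le N/q$ with $\dd{jq\beta}\le q/N$. For $k=jq$, \eqref{sin} gives
\begin{equation*}
\sigma_k\le\frac\pi k\cdot\frac jN\cdot\frac qN=\frac\pi{N^2}.
\end{equation*}
This mode is observed, so $m_N\le\pi/N^2$ and \eqref{muN} applies.

\step{2}{Lower bound}
Take $\alpha=\beta=1/(N+\sqrt N)$. The function $\sin^2x/x$ first increases and then decreases on $(0,\pi)$. Hence $m_N=\min\{\sigma_1,\sigma_N\}\sim\pi/N^2$. Moreover, $\sigma_k\le\alpha$ for all $k$, so $\|\gamma\|\to0$ and $\max_k|\ell_k|\to0$. By \eqref{nu}, $\mu_N\sim m_N$.
\end{proof}

The placement in Step 2 moves with $N$. One may ask whether a single placement, controlling and observing every mode, is optimal up to a constant for all $N$. Recall Littlewood's conjecture:
\begin{equation*}
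\liminf_{k\to\infty}k\dd{k\alpha}\dd{k\beta}=0\qquad\mbox{for all real }\alpha,\beta.
\end{equation*}
Einsiedler, Katok and Lindenstrauss \cite{EKL} proved that its set of exceptions has Hausdorff dimension zero.

\begin{corollary}\label{corL}
For all irrational $\alpha,\beta\in(0,1)$,
\begin{equation*}
\liminf_{N\to\infty}\frac{\mu_N(\alpha,\beta)}{\mu_N^{\mathrm{opt}}}=\frac1{\pi^2}\liminf_{k\to\infty}\,k\,|\sin(k\pi\alpha)\sin(k\pi\beta)|.
\end{equation*}
This number is positive if and only if $(\alpha,\beta)$ is an exception to Littlewood's conjecture. In particular, it vanishes outside a set of Hausdorff dimension zero, and the conjecture holds if and only if $\liminf N^2\mu_N=0$ for all irrational $\alpha,\beta\in(0,1)$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{corL}]
All $\sigma_k$ are positive and tend to zero. So $m_N=\sigma_{k_N}$ with $k_N\le N$ and $k_N\to\infty$. The inequalities $k_N^2\sigma_{k_N}\le N^2m_N\le N^2\sigma_N$ give $\liminf N^2m_N=\liminf k^2\sigma_k$. The formula follows from Propositions \ref{prop5} and \ref{prop6}. The other assertions follow from \eqref{sin} and \cite{EKL}, since the conjecture depends only on $\alpha,\beta$ modulo $1$ and is trivial when either is rational.
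\end{proof}

\begin{example}
The wave simulation in \cite[subsection 1.3]{PS} puts both devices at the midpoint. For $\alpha=\beta=1/2$, Proposition \ref{prop5} gives $\mu_N\sim1/(\pi N)$. By \eqref{muN} and \eqref{mN}, this is asymptotically the largest exponent of any placement. It exceeds $\mu_N^{\mathrm{opt}}$ by a factor asymptotic to $N/\pi^2$, at the price of leaving the even modes unobserved.

If $\alpha=\beta$ is badly approximable, then $\sigma_k\ge ck^{-3}$, and this order is attained at the continued fraction denominators. Hence $\mu_N\asymp N^{-3}$. For almost every placement, \eqref{ae} and Propositions \ref{prop5} and \ref{prop6} give $\mu_N=N^{-2+o(1)}$.
\end{example}

\appendix

\section{Proof of Lemma \ref{lemma_moments}}\label{appA}

\begin{proof}[Proof of Lemma \ref{lemma_moments}]
\step{1}{Distribution and mean}
The point $(k\alpha,k\beta)$ is uniform on the torus. So $\pi k\sigma_k$ has the law of $\xi_1\xi_2$, where $\xi_1,\xi_2$ are independent and $\mathbb P(\xi_j\le v)=\frac2\pi\arcsin v=\frac2\pi v+O(v^2)$ on $[0,1]$. For $0<v\le1$,
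\begin{equation*}
\mathbb E[\xi_1^{-1};\,\xi_1>v]=\tfrac2\pi\log(1/v)+O(1),\qquad\mathbb E[\xi_1^{-2};\,\xi_1>v]=O(1/v).
\end{equation*}
Conditioning on $\xi_1$ gives \eqref{law}, which is trivial for $v>1$. Put $h=\pi k/t\le\pi$. Since $\int_0^\infty\psi=1/4$,
\begin{equation}\label{meanpsi}
\mathbb E\,\psi(\sigma_kt)=-\int_0^\infty\psi'(v)\,\mathbb P(\xi_1\xi_2\le hv)\,dv=\frac h{\pi^2}\log\frac1h+O(h).
\end{equation}
This gives the formula for $\mathbb EY_k$.

\step{2}{Fourier coefficients}
We have $\psi(\sigma_kt)=V_k(k\alpha,k\beta)$, where $V_k(x_1,x_2)=\psi(|\sin\pi x_1\sin\pi x_2|/h)$. On the torus, $\|V_k\|_{L^1}\le K(k/t)\log t$ by \eqref{meanpsi}, and $\|\partial_jV_k\|_{L^1}\le2\int_0^\infty|\psi'|$. The substitution $\xi_j=|\sin\pi x_j|$ on each quarter of the torus gives
\begin{equation*}
\|\partial_1\partial_2V_k\|_{L^1}=4\int_0^{1/h}|\psi'(v)+v\psi''(v)|\log\frac1{hv}\,dv\le K\log t.
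\end{equation*}
For $n\in\mathbb Z^2$, write $[n]=\max\{1,|n_1|\}\max\{1,|n_2|\}$. Integration by parts yields
\begin{equation*}
|\widehat V_k(n)|\le K(\log t)\min\{k/t,\,1/[n]\}\le K(\log t)\,(k/t)^{1/2-\eps}[n]^{-1/2-\eps}.
\end{equation*}

\step{3}{The variance}
Let $k=dk'$ and $l=dl'$, with $d=\gcd(k,l)$. The covariance of $\psi(\sigma_kt)$ and $\psi(\sigma_lt)$ is $\sum_{n\ne0}\widehat V_k(l'n)\widehat V_l(k'n)^*$. For $n\neq0$ we have $[l'n]\ge l'[n]$, and likewise for $k'$. Since $\sum_n[n]^{-1-2\eps}$ converges and $(k'l')^{-1/2}=d/\sqrt{kl}$,
\begin{equation*}
|\operatorname{Cov}(Y_k,Y_l)|\le K_\eps\,t^{1+2\eps}(\log t)^2\,\frac{\gcd(k,l)}{k^2l^2}.
\end{equation*}
Finally, for $L=t^{1/2+2\eps}$,
\begin{equation*}
\sum_{L\le k,l\le t}\frac{\gcd(k,l)}{k^2l^2}\le\sum_{d\le t}d\,\bigg(\sum_{k\ge L,\ d\mid k}\frac1{k^2}\bigg)^2\le\sum_{d\le t}\frac4{dL^2}\le\frac{K\log t}{t^{1+4\eps}}.\qedhere
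\end{equation*}
\end{proof}

\section{Proof of Lemma \ref{lemma_slow}}\label{appB}

\begin{proof}[Proof of Lemma \ref{lemma_slow}]
\step{1}{The eigenvalues}
For $|\delta|\le1/2$, set
\begin{equation*}
h_k(\delta)=\sum_{j\ne k}\frac{\gamma_j}{i(k-j)+\delta}.
\end{equation*}
Then $|h_k'|\le K$, and $h_k(0)=i\ell_k$ with $\ell_k=\sum_{j\ne k}\gamma_j/(j-k)$ real. The two bounds on $\ell_k$ follow from the Cauchy--Schwarz inequality and from $|\gamma_j|\le1/|j|$.

Since $|1+h_k(0)|\ge1$, for small $\eps_0$ the map $\delta\mapsto-\gamma_k/(1+h_k(\delta))$ is a contraction of the disc $|\delta|\le2\sigma_k$. Its fixed point satisfies
\begin{equation}\label{fixed}
\delta_k(1+h_k(\delta_k))=-\gamma_k,
\end{equation}
which gives \eqref{delta}. The remaining claims in (1) follow by taking real parts and decreasing $\eps_0$. As $h_{-k}(-\delta)=h_k(\delta)$, uniqueness gives $\delta_{-k}=-\delta_k$.

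\step{2}{The operator $H$}
The kernel of $H$ differs from $1/(i(k-j))$ by at most $|k-j|^{-2}$. Hilbert's inequality and Young's inequality give (2).

\step{3}{The equation for $W_k$}
For fixed $k$, the sequence $j/(\lambda_k-ij)$, $j\neq k$, is bounded, and $\gamma_j/(\lambda_k-ij)$ is summable. Since $X$ is continuous in $\ell^1$, we may differentiate term by term:
\begin{equation*}
\frac d{dt}(HX)_k=\lambda_k(HX)_k+X_k-(1+h_k(\delta_k))\zeta.
\end{equation*}
Hence $\dot W_k=\lambda_kW_k-[\gamma_k+\delta_k(1+h_k(\delta_k))]\zeta$, and the bracket vanishes by \eqref{fixed}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHT} K. Ammari, A. Henrot and M. Tucsnak, \emph{Asymptotic behaviour of the solutions and optimal location of the actuator for the pointwise stabilization of a string}, Asymptot. Anal., 28 (2001), pp.~215--240.

\bibitem{AS} K. Ammari and M. Sini, \emph{Controlability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors}, arXiv:2611.33568.

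\bibitem{Au} J.-N. Aubrun, \emph{Theory of the control of structures by low-authority controllers}, J. Guidance and Control, 3 (1980), pp.~444--451.

\bibitem{BP} T. Breiten and L. Pfeiffer, \emph{On the turnpike property and the receding-horizon method for linear-quadratic optimal control problems}, arXiv:1811.02421.

\bibitem{EKL} M. Einsiedler, A. Katok and E. Lindenstrauss, \emph{Invariant measures and the set of exceptions to Littlewood's conjecture}, Ann. of Math., 164 (2006), pp.~513--560.

\bibitem{Ga} P. Gallagher, \emph{Metric simultaneous diophantine approximation}, J. London Math. Soc., 37 (1962), pp.~387--390.

\bibitem{GTZ} M. Gugat, E. Tr\'elat and E. Zuazua, \emph{Optimal Neumann control for the 1D wave equation: finite horizon, infinite horizon, boundary tracking terms and the turnpike property}, arXiv:1505.05017.

\bibitem{HZ} Z.-J. Han and E. Zuazua, \emph{Slow decay and turnpike for infinite-horizon hyperbolic LQ problems}, arXiv:2108.10240.

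\bibitem{JTZ} S. Jaffard, M. Tucsnak and E. Zuazua, \emph{Singular internal stabilization of the wave equation}, J. Differential Equations, 145 (1998), pp.~184--215.

\bibitem{LV} T. H. L\^e and J. D. Vaaler, \emph{Sums of products of fractional parts}, Proc. London Math. Soc., 111 (2015), pp.~561--590.

\bibitem{PS} D. Pighin and N. Sakamoto, \emph{The turnpike with lack of observability}, arXiv:2007.14081.

\bibitem{PZ} A. Porretta and E. Zuazua, \emph{Long time versus steady state optimal control}, SIAM J. Control Optim., 51 (2013), pp.~4242--4273.

\bibitem{TZZ} E. Tr\'elat, C. Zhang and E. Zuazua, \emph{Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces}, SIAM J. Control Optim., 56 (2018), pp.~1222--1252.

\bibitem{TZ} E. Tr\'elat and E. Zuazua, \emph{Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342.

\bibitem{ZT} A. Zuyev and E. Tr\'elat, \emph{Polynomial turnpike property for a class of infinite-dimensional oscillating systems}, arXiv:2603.02067.

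\end{thebibliography}

\end{document}
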